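# Hashing with Gaussian Kernel Projections: Optimal Bin Size and Limits for SVM Subsampling in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The training set of a support vector machine can be reduced by projecting the data on a direction of the feature space, cutting the projections into bins, and keeping random representatives. The premise is that points in one bin are close. We determine how far this can hold for the Gaussian kernel with fixed bandwidth and data with bounded density in $[0,1]^d$, for fixed $d\ge2$. Consider directions of norm at most one with $m$ kernel centres, and bins of width $r\le1/16$. The smallest radius within which half of the data can be located from their bins has exact order $\max\{1/m,\,1/L(r)\}$, where $L(r)=\log(1/r)/\log\log(1/r)$. The second term persists when up to $d-1$ hashes are concatenated. We then consider $l$ representatives drawn independently from the bins of single projections and weighted by bin mass. With constant probability, their hinge loss error over a ball of radius $R$ is at least of order $R/(s\sqrt l)$, where $s=\min\{m,L(r),l^{1/d}\}$, however many directions are used. One specially designed direction attains this bound up to a power of $\log s$.

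**Keywords:** support vector machines; locality-sensitive hashing; stratified sampling; lower bounds

**MSC:** 68T05; 41A30; 65C05

## 1. Introduction

This work concerns the selection of training points for Support Vector Machines (SVM) by hashing. Gonzalez-Lima and Ludeña [1] adapt Locality-Sensitive Hashing (LSH) [2,3] to this purpose. They project the data on a direction of the feature space, group the projections into bins, and draw one representative per bin. The direction is the image of one random point (*random projections*) or the solution of a small SVM problem (*directed projections*). Their Theorems 4 and 5 bound the uniform error of the hinge loss on $l$ representatives through the Monte Carlo factor $l^{-1/2}$. They leave open how much a good direction can gain.

The gain depends on how small the bins are, and this is not settled by the definition of LSH. That definition concerns a fixed pair of points, whereas a bin is a thickened level set of a function of $d$ variables.

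Several obstructions are known for maps that lower the dimension. Continuous maps have large fibres [4], and waist inequalities limit the retrieval precision of Lipschitz maps [5]. Continuity alone does not suffice here, because most of the mass may sit in small parts of large fibres. The role of regularity in encoding most of a distribution is studied in [6]. The work closest in spirit to our lower bound is that of D'Acunto and Kurdyka [7], who use integral geometry to bound gradient trajectories of a polynomial in terms of its degree. We know of no earlier bound on the size of bins in terms of the number of kernel centres.

In the opposite direction, interleaving digits is a classical way to preserve locality on a line. It is used with Gray codes in [8], with shifted grids in [9], and inside deep networks in [10]. We borrow this idea, along with the polynomial step function of [11] and the finite differences of [12]. For sampling we use Neyman allocation [13]; the rate $l^{-1/2-1/d}$ for cubical strata goes back to Haber [14]. Other summaries, such as hinge loss sketches [15], kernel thinning [16], and dimension-free sampling [17], do not address bins of a kernel projection.

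Our objective is to find the best that any direction can do. We fix $d\ge2$ and a Gaussian bandwidth, and assume a bounded density on the unit cube for the lower bounds. We obtain the following.

- Locating half of the data within $\varepsilon$ from one projection takes $\Theta(1/\varepsilon)$ centres and, for a normalized direction, bins of width $\exp(-\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$. The exponents do not depend on $d$ (Theorems 1 and 2).
- With independent representatives weighted by bin mass, the rate $l^{-1/2}$ can be improved by a factor of order $s=\min\{m,L(r),l^{1/d}\}$ at most. This factor is attained up to a power of $\log s$ (Theorems 3 and 4).

Thus random projections gain at most a constant, and directed ones at most the order of their number of support vectors. If the bin width is only polynomially small in $l$, no normalized direction gains more than order $\log l/\log\log l$. The directions that attain our bounds are designed for the purpose. We do not claim that SVMs trained on random subsamples produce them.

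Section 2 fixes the notation, and Section 3 describes the hashing and sampling framework. Section 4 contains the results and their proofs. Section 5 gives some concluding remarks.

## 2. Preliminaries: Kernel Projections and the Hinge Loss

Let $Q=[0,1]^d$ with $d\ge2$, and let $K(x,x')=\exp(-\|x-x'\|_2^2/(2\sigma^2))$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^d$, and put $\phi(x)=K(x,\cdot)$. The projection of $x$ on a direction $f\in\mathcal H$ is $\langle f,\phi(x)\rangle=f(x)$, and $|f(x)|\le\|f\|$. We say that $f$ *has $m$ centres* if

$$f=\sum_{j=1}^m\alpha_j\phi(a_j),\qquad \alpha_j\in\mathbb R,\quad a_j\in\mathbb R^d .$$

Coefficients may be zero, and centres may lie anywhere. In [1], a random projection has one centre, and the centres of a directed projection are its support vectors. The letters $c,C$ denote positive constants that depend only on $d$ and $\sigma$, unless otherwise stated.

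Put $\Gamma(x)=K(0,x)$. The functions

$$e_\nu(x)=\frac{\Gamma(x)\,x^\nu}{\sigma^{|\nu|}\sqrt{\nu!}},\qquad \nu\in\mathbb N_0^d,$$

form an orthonormal basis of $\mathcal H$ [18]. Let $f^{[D]}$ be the part of $f$ with $|\nu|\le D$. The sum $\sum_{|\nu|>D}e_\nu(x)^2$ is the probability that a Poisson variable of mean $\|x\|_2^2/\sigma^2$ exceeds $D$. Hence, for $\|f\|\le1$,

$$\sup_Q|f-f^{[D]}|^2\le\frac{(d/\sigma^2)^{D+1}}{(D+1)!}.\tag{1}$$

Let $P$ be a distribution of $(X,y)$ on $Q\times\{-1,1\}$, and let $\mu$ be the law of $X$. The hinge loss is $A(w,b)=E\,(1-y(w(X)+b))_+$. If $\hat A$ is its counterpart on a weighted sample, we measure the error over the same kind of set as in [1]:

$$\Delta_R=\sup\{|A(w,b)-\hat A(w,b)|:\ \|w\|\le R,\ |b|\le1+R\}.$$

For the lower bounds we use the following assumption.

**S1** The distribution $\mu$ has a density bounded by $\rho$.

## 3. Using Projections for Hashing and Sampling

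### 3.1. Hashing

The hash of width $r$ associated with a direction $f$ and a shift $\theta$ is

$$h_{f,\theta}(x)=\left\lfloor\frac{f(x)+\theta}{r}\right\rfloor,\qquad \|f\|\le1 .$$

We take $0<r\le1/16$ and write $L(r)=\log(1/r)/\log\log(1/r)$.

**Definition 1.** *For a Borel map $F:Q\to\mathbb R^k$, let*

$$\operatorname{loc}(F,\varepsilon)=\sup_\Psi\ \mu\{x:\|x-\Psi(F(x))\|_\infty\le\varepsilon\},$$

*where $\Psi:\mathbb R^k\to\mathbb R^d$ ranges over all Borel maps. The resolution of $F$ is $\operatorname{res}(F)=\inf\{\varepsilon:\operatorname{loc}(F,\varepsilon)\ge1/2\}$.*

For a hash, $\Psi$ assigns a point to each bin, and $\operatorname{loc}$ is the largest fraction of the data that can lie near the point assigned to its bin.

### 3.2. Sampling

We consider the following framework.

> **Algorithm 1** Hash and sample
>
> Given $P$, the number of centres $m$, the width $r$, and the sample size $l$:
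>
> 1. Choose any number $N$ of directions $f_t$, each with $m$ centres and $\|f_t\|\le1$, and shifts $\theta_t$.
> 2. For each $t$, form finitely many bins, the bin of $(x,y)$ being a function of $y$ and $h_{f_t,\theta_t}(x)$.
> 3. For each $t$, discard bins of total probability at most $1/2$, including all null bins.
> 4. Give each remaining bin $E$ a weight $\omega_E\ge P(E)/N$ and an integer $l_E\ge1$. Summed over all $t$, these satisfy $\sum\omega_E=1$ and $\sum l_E\le l$.
> 5. Draw $l_E$ representatives from $P(\cdot\mid E)$, all independently, each with weight $\omega_E/l_E$.

Steps 1–4 may be random and may use full knowledge of $P$. We allow $m=\infty$, meaning that the directions are arbitrary. We also allow $r=0$, with $L(0)=\infty$, meaning that the bins may be any Borel function of $y$ and the exact value $f_t(x)$.

The algorithms implemented in Section 4 of [1] use equal-count bins, discard the extreme ones, and keep one representative per bin with equal weights. Counting repeated representatives with multiplicity, they are instances with $r=0$, where $P$ is the empirical distribution of the projected points. Their variant with equal-width bins and equal weights need not satisfy Step 4. Theorem 1 applies to its hash, but Theorem 3 does not cover its sample.

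## 4. Theoretical Results

We first show that a map cannot locate points well if its fibres contain a slowly turning direction field. We then apply this to kernel projections, construct matching directions, and transfer both results to the hinge loss.

### 4.1. Preliminaries

We use two classical facts.

**F1** A function $\sum_jp_j(t)e^{\lambda_jt}$, with real $\lambda_j$ and real polynomials $p_j$, either vanishes identically or has fewer than $\sum_j(1+\deg p_j)$ real zeros ([19], Part V, Problem 75).

**F2** The length of a smooth curve $u(t)$ on the unit sphere is $\pi$ times the expected number of zeros of $\langle\xi,u(t)\rangle$, for $\xi$ uniform on the sphere (Crofton's formula; see [20]).

The next lemma is the basis of all our lower bounds.

**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R^k$ be smooth. Let $v\not\equiv0$ be a real analytic vector field on $\mathbb R^d$ with $DF\,v=0$ and at most $q$ components that are not identically zero. Suppose that, on every axis-parallel line, each linear combination of the components of $v$ vanishes identically or has at most $Z$ zeros. Then, for every Borel $\Psi$ and every $\varepsilon>0$,*

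$$\operatorname{vol}\{x\in Q:\|x-\Psi(F(x))\|_\infty\le\varepsilon\}\le4q^2(1+\pi Z)\,\varepsilon .$$

**Proof.** Call this set $U$, and suppose first that $\Psi$ is smooth. Take a smooth nondecreasing $T:\mathbb R\to[-2\varepsilon,2\varepsilon]$ with $T'=1$ on $[-\varepsilon,\varepsilon]$, and put

$$\zeta_i(x)=T\big(x_i-\Psi_i(F(x))\big).$$

The unit field $u=v/\|v\|_2$ is defined almost everywhere. Since $DF\,u=0$, the derivatives of $\Psi$ disappear when we differentiate along $u$:

$$\sum_{i,j}u_iu_j\,\partial_j\zeta_i=\sum_iu_i^2\,T'\big(x_i-\Psi_i(F(x))\big)\ge\mathbf 1_U .\tag{2}$$

Fix $i,j$ and a line in direction $j$ on which $v\not\equiv0$. Almost every line in that direction has this property. By F2, the arcs traced by $u$ between the zeros of $v$ have total length at most $\pi Z$. On the line, $u_iu_j=v_iv_j/\|v\|_2^2$ is a bounded quotient of analytic functions of one variable, so it extends analytically across those zeros. Its total variation is therefore at most $2\pi Z$. Integration by parts gives

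$$\left|\int_0^1u_iu_j\,\partial_j\zeta_i\,dx_j\right|\le2\varepsilon\,(2+2\pi Z).$$

At most $q^2$ pairs $(i,j)$ contribute to (2). Integrating (2) over $Q$ proves the claim for smooth $\Psi$.

For Borel $\Psi$ and $\delta>0$, some smooth $\tilde\Psi$ satisfies $\|\Psi(F(x))-\tilde\Psi(F(x))\|_\infty\le\delta$ outside a subset of $Q$ of volume at most $\delta$. Indeed, smooth maps are dense for convergence in any finite Borel measure on $\mathbb R^k$. Apply the smooth case with $\varepsilon+\delta$ and let $\delta\to0$. □

### 4.2. Arbitrary Projections

**Theorem 1.** *Assume [S1], and let $1\le k<d$ and $\varepsilon>0$.*

*(a) If $f$ has $m$ centres, then $\operatorname{loc}(f,\varepsilon)\le101\,\rho\,m\,\varepsilon$. If each of $f_1,\dots,f_k$ has $m$ centres, then $\operatorname{loc}((f_1,\dots,f_k),\varepsilon)\le C\rho\,m^k\varepsilon$.*

*(b) If $f_1,\dots,f_k$ are arbitrary directions of norm at most one, then, for all shifts,*

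$$\operatorname{loc}\big((h_{f_1,\theta_1},\dots,h_{f_k,\theta_k}),\varepsilon\big)\le C\rho\,L(r)\,\varepsilon .$$

**Proof.** We first associate a field $v$ with an analytic map $F=(f_1,\dots,f_k)$. Let $k'\le k<d$ be the maximal rank of $DF$. If $k'=0$, take a constant coordinate field. Otherwise, choose a $k'\times(k'+1)$ submatrix of $DF$ that has rank $k'$ somewhere. Let $v$ consist of its signed maximal minors in the corresponding $k'+1$ coordinates, and of zeros elsewhere. Then $v\not\equiv0$. Each $\langle\nabla f_i,v\rangle$ is a determinant of order $k'+1$ formed from rows of $DF$, so it vanishes.

(a) We have $\partial_iK(a,x)=K(a,x)(a_i-x_i)/\sigma^2$. On an axis-parallel line with parameter $t$, this is $e^{-t^2/(2\sigma^2)}$ times a real exponential times an affine function. Apart from a common positive factor, a linear combination of the minors is therefore a sum of at most $m^k$ real exponentials with polynomial coefficients of degree at most $k$. By F1, Lemma 1 applies with $q=k+1$ and $Z=(k+1)m^k-1$. For $k=1$ its constant is $16(1+\pi(2m-1))\le101m$.

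(b) By (1) and Stirling's formula, there is $D\le CL(r)$ such that $|f_i-f_i^{[D]}|\le r$ on $Q$ for all $i$. Put $F=(f_1^{[D]},\dots,f_k^{[D]})$. The minors of $DF$ that define $v$ are $\Gamma^{k'}$ times polynomials of degree at most $k(D+1)$. Lemma 1 gives $\operatorname{loc}(F,\varepsilon)\le C\rho L(r)\varepsilon$.

The hashes of $f_i$ and $f_i^{[D]}$ differ by at most one. For each of the $3^k$ possible vectors of differences, a decoder for the original hashes gives a decoder for $F$. A union bound completes the proof. □

**Remark 1.** *The condition $k<d$ is necessary. Let $a_i$ be the negative of the $i$-th coordinate vector. The map $x\mapsto(\|x-a_i\|_2^2)_{i\le d}$ is injective on $Q$, with Jacobian determinant $2^d(1+\sum_ix_i)>0$. Hence the $d$ hashes with directions $\phi(a_i)$ jointly have resolution at most $Cr$.*

### 4.3. Designed Projections

We now build a direction whose value lists the leading digits of all the coordinates. Fix an integer $J\ge1$ and a shift $\tau\in[0,1]$, and put $M=dJ$. Write each $j\le M$ as $j=(p-1)d+i$, where $1\le p\le J$ is its *level* and $1\le i\le d$ is its coordinate. Define

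$$t_i=\frac{x_i+\tau}{2},\qquad \chi_j(x)=\cos(2^{p-1}\pi t_i),\qquad g_j(x)=\mathbf 1\{\chi_j(x)\ge0\}.$$

These are Gray code digits. The cosine of level $p$ changes sign at the odd multiples of $2^{-p}$. Consequently, apart from endpoints, the first $p$ digits of a coordinate correspond one to one to the dyadic intervals of length $2^{-p}$ for $t_i$.

Given thresholds $\gamma_p$, call a digit $j$ of level $p$ *clean at $x$* if $|\chi_j(x)|\ge\gamma_p$. For uniform $\tau$, the variable $t_i$ has density at most two on $[0,1]$. Thus, for every $x$,

$$\Pr\nolimits_\tau(j\text{ is not clean at }x)\le\frac4\pi\arcsin\gamma_p\le2\gamma_p .\tag{3}$$

**Lemma 2.** *Let $j$ have level $p$, and let $\gamma_p,\delta\in(0,1/2]$. Put $\lambda=\log(e/\delta)$ and $D=2^p\lambda/\gamma_p$. There is $\tilde g_j\in\mathcal H$ with at most $CD\lambda^{d-1}$ centres and $\|\tilde g_j\|\le\exp(CD\log D)$ such that $-\delta\le\tilde g_j\le1+\delta$ on $Q$, and $|\tilde g_j(x)-g_j(x)|\le\delta$ whenever $j$ is clean at $x\in Q$.*

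**Proof.** By Jackson's theorem, some polynomial of degree at most $C/\gamma_p$ maps $[-1,1]$ into $[0,1]$, is at most $1/4$ on $[-1,-\gamma_p]$, and is at least $3/4$ on $[\gamma_p,1]$. Compose it with the polynomial $z\mapsto\Pr(\mathrm{Bin}(n_0,z)>n_0/2)$, where $n_0=\lceil C\lambda\rceil$, as in [11]. By Hoeffding's inequality, the resulting polynomial $\Phi:[-1,1]\to[0,1]$ is within $\delta/5$ of the step function outside $(-\gamma_p,\gamma_p)$.

The function $\Phi\circ\chi_j$ is a trigonometric polynomial in $x_i$, bounded by one, with frequencies at most $\Omega\le CD$. By Bernstein's inequality, its derivative of order $a$ is bounded by $\Omega^a$. Hence its Taylor polynomial $S_1$ at zero of a suitable degree at most $CD$ approximates it within $\delta/5$ on $[0,1]$. The absolute values of the coefficients of $S_1$ sum to at most $e^\Omega$.

Similarly, a Taylor polynomial $S_2$ of $1/\Gamma$, of degree at most $C\lambda$, satisfies $|\Gamma S_2-1|\le\delta/5$ on $Q$. Its coefficients are nonnegative and sum to at most $C$. Therefore $\Gamma S_1S_2$ is within $3\delta/5$ of $\Phi\circ\chi_j$ on $Q$. Since $\|\Gamma x^\nu\|=\sigma^{|\nu|}\sqrt{\nu!}$, its norm is at most $\exp(CD\log D)$.

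The exponents of $S_1S_2$ lie in a box $\mathcal B\subset\mathbb N_0^d$ with a corner at zero and $|\mathcal B|\le CD\lambda^{d-1}$. The map

$$a\mapsto\frac{\phi(a)}{\Gamma(a)}=\sum_\nu\frac{a^\nu}{\sigma^{|\nu|}\sqrt{\nu!}}\,e_\nu$$

is entire with values in $\mathcal H$. Its derivative of order $\nu$ at zero is a nonzero multiple of $e_\nu$, and is the norm limit of forward difference quotients. Thus $\Gamma S_1S_2$ is a norm limit of expansions with centres in $h\mathcal B$ as $h\to0$. Take for $\tilde g_j$ one of them at distance at most $\delta/5$. □

Using the same accuracy for all digits would lose logarithmic factors. We avoid this by requiring high accuracy only for the coarse digits, which are cheap.

**Theorem 2.** *Let $\mu$ be any probability on $Q$, and let $m\ge1$, $0<r\le1/16$ and $0<\eta<1$. There are a direction $f$ with $m$ centres and $\|f\|\le1$, and a set $Q_0$ with $\mu(Q_0)\ge1-\eta$, such that, for every $\theta$ and all $x,x'\in Q_0$,*

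$$h_{f,\theta}(x)=h_{f,\theta}(x')\quad\Longrightarrow\quad\|x-x'\|_\infty\le\frac{C}{\min\{m,L(r)\}} .$$

*Here $C$ depends only on $d$, $\sigma$ and $\eta$.*

**Proof.** Take $\gamma_p=\eta/(4d(J-p+1)^2)$, and let $Q_0$ be the set where all $M$ digits are clean. By (3), we can fix $\tau$ so that $\mu(Q_0)\ge1-\eta$. Apply Lemma 2 to digit $j$ with $\delta_j=4^{j-M}/8$, and put

$$f_0=\sum_{j=1}^M2^{-j}\tilde g_j .$$

On $Q_0$, this differs from $\sum_j2^{-j}g_j$ by at most $\sum_j2^{-j}\delta_j\le2^{-M-2}$. Distinct digit strings give distinct multiples of $2^{-M}$. Hence two points of $Q_0$ with $|f_0(x)-f_0(x')|<2^{-M-1}$ have the same digits, and so $\|x-x'\|_\infty\le2^{1-J}$.

At level $p$ we have $\lambda\le C(J-p+1)$ and $D\le C2^p(J-p+1)^3\le C2^J$. The number of centres of $f_0$ is therefore at most

$$C\sum_{p=1}^J2^p(J-p+1)^{d+2}\le C2^J ,$$

and $\|f_0\|\le H:=\exp(CJ2^J)$. The direction $f=f_0/H$ gives the implication with bound $2^{1-J}$, provided that $C2^J\le m$ and $rH\le2^{-M-1}$.

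Both conditions hold when $2^J\le c\min\{m,L(r)\}$ with $c$ small. Take the largest such $J$. If there is no such $J\ge1$, then $\min\{m,L(r)\}$ is bounded and the claim is trivial. □

Theorems 1 and 2 together give the optimal resolution.

**Corollary 1.** *Assume [S1] and $0<r\le1/16$. Over all shifts and all directions with $m$ centres and norm at most one,*

$$\inf_{f,\theta}\operatorname{res}(h_{f,\theta})\asymp\max\left\{\frac1m,\ \frac{\log\log(1/r)}{\log(1/r)}\right\}.$$

*For $k$ concatenated hashes, with $1\le k<d$ and any number of centres, the infimum has order $1/L(r)$. The constants depend only on $d$, $\sigma$ and $\rho$.*

### 4.4. Sampling with Arbitrary Projections

From now on, $s=\min\{m,L(r),l^{1/d}\}$.

**Theorem 3.** *Assume [S1]. There is $c=c(d,\sigma,\rho)>0$ such that every instance of Algorithm 1 satisfies, for every $R>0$,*

$$\Pr\left(\Delta_R\ge\frac{cR}{s\sqrt l}\right)\ge\frac1{72}.$$

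**Proof.** Condition on Steps 1–4. Denote the representatives by $(X_i,y_i)$ and their individual weights by $\omega_i$, and put $V=\sum_i\omega_i\phi(X_i)$.

For $b=-(1+R)$ and $\|w\|\le R$, the hinge loss equals $R+2-w(x)$ on the positive class and vanishes on the negative class. Comparing $w$ with $-w$ gives

$$\Delta_R\ge R\,\Big\|E[\mathbf 1_{\{y=1\}}\phi(X)]-\sum_{y_i=1}\omega_i\phi(X_i)\Big\| .$$

The choice $b=1+R$ gives the same bound for the negative class. Therefore

$$\Delta_R\ge\frac R2\,\|E\phi(X)-V\| .\tag{4}$$

Let $\varepsilon=c_0/s$, with $c_0\le1$. Call a retained bin $E$ *concentrated* if some cube $\{\|x-z_E\|_\infty\le\varepsilon\}$ has conditional probability greater than $1/2$ given $E$. Otherwise call it *spread*.

Fix a projection. Let $U$ be the set of $x\in Q$ such that, for some label $y$, the pair $(x,y)$ belongs to a concentrated bin $E$ and $\|x-z_E\|_\infty\le\varepsilon$. We apply Theorem 1 to the uniform distribution, once for each label. Also, $U$ is covered by $l$ cubes of side $2\varepsilon$. Hence

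$$\mu(U)\le\rho\operatorname{vol}(U)\le\rho\min\{202\,m\varepsilon,\ CL(r)\varepsilon,\ l(2\varepsilon)^d\}\le\frac1{16}\tag{5}$$

if $c_0$ is small. In what follows we only need $\mu(U)\le1/8$.

The concentrated bins have total probability at most $2\mu(U)\le1/4$. Thus the spread bins of each projection have probability at least $1/4$. By Step 4, the spread bins of all projections have total weight $W\ge1/4$.

Draw an independent copy $(X_i')$ of the sample, with weighted sum $V'$. In a spread bin, $\|X_i-X_i'\|_\infty>\varepsilon$ with probability at least $1/2$. Let $Y$ be the total weight of the indices in spread bins for which this happens. Since $Y\le W$ and $EY\ge W/2$, we have $Y\ge W/4\ge1/16$ with probability at least $1/3$. For each of these indices, $\|\phi(X_i)-\phi(X_i')\|^2=2-2K(X_i,X_i')\ge c\varepsilon^2$. By the Cauchy–Schwarz inequality, on that event,

$$\Sigma^2:=\sum_i\omega_i^2\|\phi(X_i)-\phi(X_i')\|^2\ge\frac{c\,\varepsilon^2}{l}.$$

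The law of $V-V'$ does not change if its terms are multiplied by independent random signs. Given the points, the squared norm of the signed sum has mean $\Sigma^2$ and second moment at most $3\Sigma^4$. By the Paley–Zygmund inequality, it is at least $\Sigma^2/2$ with probability at least $1/12$.

So $\|V-V'\|\ge c\varepsilon/\sqrt l$ with probability at least $1/36$. It follows that $V$ is at distance at least $c\varepsilon/(2\sqrt l)$ from any fixed vector with probability at least $1/72$. Now apply (4). □

The proof also applies if $A$ is the loss of another fixed distribution, such as a complete data set from which the projected points were taken.

On a finite data set, an injective projection followed by arbitrary bins can produce any partition. For interval bins, as used in [1], the lower bound still holds.

**Proposition 1.** *Fix finite $m$ and $B$, and let $r=0$. Suppose that each projection has at most $B$ bins, each of the form $\{f_t\in I\}$ for an interval $I$, possibly restricted to one class. The conclusion of Theorem 3 holds when $P$ is the empirical distribution of*

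*(i) the grid $\{0,1/G,\dots,(G-1)/G\}^d$, with arbitrary labels and $G\ge32\,dmB$; or*

*(ii) $n$ independent observations from a distribution satisfying [S1], almost surely for all large $n$.*

**Proof.** By (5), it suffices to show that the empirical mass of every possible set $U$ is at most $\rho\operatorname{vol}(U)+1/16$, where $\rho=1$ in case (i).

(i) By F1, $f_t$ has at most $2m$ monotone pieces on an axis-parallel line. So $U$ meets each such line in at most $2mB$ intervals. Replacing Lebesgue measure by the grid measure in one coordinate changes the mass of $U$ by at most $2mB/G$. Doing so in all $d$ coordinates changes it by at most $1/16$.

(ii) The sets $\{f>t\}$, for $f$ with $m$ centres, are defined by one Pfaffian function of $x$ and finitely many parameters. Such a family has finite VC dimension [21]. Each $U$ is a Boolean combination of a bounded number of these sets and of cubes. The uniform law of large numbers for VC classes gives the claim. □

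### 4.5. Sampling with Designed Projections

Theorem 2 does not immediately give a matching sampling bound, because a few distant points can dominate the variance of a bin. We modify the direction so that its value also shows how many of its digits can be trusted.

**Theorem 4.** *For every distribution $P$ on $Q\times\{-1,1\}$, all $m$ and $r$, and every $l\ge4$, there is an instance of Algorithm 1 with $N=1$ and $\omega_E=P(E)$ such that, for every $R>0$,*

$$E\,\Delta_R\le\frac{CR\,\log^{3d+2}(es)}{s\sqrt l}.$$

**Proof.** Let $J\ge1$ be the largest integer with $C_1 2^JJ^{2d+1}\le s$, for a large constant $C_1$. We treat the case where none exists at the end. Put

$$\gamma_p=2^{p-J-1},\qquad\beta=2^{M+2J+7},\qquad\delta=\beta^{-M}.$$

*The direction.* For $0\le p<J$, let $U_p$ be the set where some digit of level at most $p+1$ is not clean, and let $U_J=Q$. By (3), the average of $\mu(U_p)$ over $\tau$ is at most $4d\,2^{p-J}$. Fix $\tau$ so that

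$$\sum_{p=0}^J2^{-p}\mu(U_p)\le W:=4d(J+1)2^{-J}.\tag{6}$$

Take $\tilde g_j$ from Lemma 2. For $\xi\in[1,2]^M$ and each binary string $z$ of length $|z|\le M$, define

$$f_0=\sum_{j=1}^M\xi_j\beta^{-j}\tilde g_j,\qquad T_z=\sum_{j\le|z|}\xi_j\beta^{-j}z_j .$$

Call $x$ *misread* if some string $z$ satisfies $|f_0(x)-T_z|\le9\beta^{-|z|-1}$ although $z_j\ne g_j(x)$ for a digit $j\le|z|$ that is clean at $x$.

If $z$ disagrees with a clean digit $j$, then $f_0(x)-T_z$ is affine in $\xi_j$ with slope at least $\beta^{-|z|}/2$ in absolute value. For uniform $\xi$, the displayed inequality in the definition then has probability at most $36/\beta$. There are fewer than $2^{M+1}$ strings, so we can fix $\xi$ with

$$\mu(\text{misread})\le4^{-J}.\tag{7}$$

In Lemma 2 we have $\lambda\le CJ^2$ and $D\le C2^JJ^2$. Thus $f_0$ has at most $C2^JJ^{2d+1}\le m$ centres, and $\|f_0\|\le H:=\exp(C2^JJ^3)$. Use the direction $f=f_0/H$. Put $\bar f=Hr\,h_{f,0}$, or $\bar f=f_0$ if $r=0$. Since $\log(1/r)\ge s$, we have $|\bar f-f_0|\le\beta^{-M-1}$.

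*The bins.* Say that $z$ *fits* $x$ if $|\bar f(x)-T_z|\le8\beta^{-|z|-1}$. If the first $a$ digits are clean at $x$, their string fits, because the difference is at most

$$\beta^{-M-1}+2\delta\sum_{j\le a}\beta^{-j}+2(1+\delta)\sum_{j>a}\beta^{-j}\le8\beta^{-a-1}.$$

In particular, the empty string always fits. Define the bin of $(x,y)$ by $y$ and a longest fitting string $z$, breaking ties by a fixed rule. Let $p(E)=\lfloor|z|/d\rfloor$ be the level of this bin. Points in a bin of level $p$ belong to $U_p$, so (6) gives

$$\sum_EP(E)\,2^{-p(E)}\le W.\tag{8}$$

We claim that the points of a bin of level $p$ that are not misread lie in a cube of side $2^{2-p}$. Such a point agrees with $z$ on all its clean digits up to $|z|$. Fix a coordinate $i$. The first $p$ digits of $z$ for this coordinate specify a dyadic interval $I$ of length $2^{-p}$.

The cosine of level $p'$ has absolute value at least $2^{p'}$ times the distance from $t_i$ to its nearest zero. An unclean digit therefore puts $t_i$ at distance less than $2^{-J-1}$ from such a zero. The zeros of all levels up to $J$ are distinct multiples of $2^{-J}$, so at most one digit of this coordinate is unclean. The two sides of its zero give both values of that digit without changing the others. Hence $t_i$ is within $2^{-J-1}$ of $I$, which proves the claim.

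*The sample.* There are at most $2^{M+2}\le l/3$ bins. For each bin of positive probability, take

$$l_E=\left\lceil\frac l3\,P(E)\left(1+\frac{2^{-p(E)}}W\right)\right\rceil .$$

By (8), $\sum l_E\le l$. Each representative has weight at most $3/l$.

Let $\mathcal G=\{(\kappa-w)_+:|\kappa|\le1,\ \|w\|\le1\}$. On each class, a hinge loss in the definition of $\Delta_R$ has the form $R(\kappa-w)_+$ with $\|w\|\le1$ and $\kappa\in\mathbb R$. The sample has the exact class masses, so $\kappa>1$ gives the same error as $\kappa=1$, while $\kappa<-1$ gives no error. It thus suffices to bound the error over $\mathcal G$ on each class.

Every $g\in\mathcal G$ takes values in $[0,2]$ and is $(1/\sigma)$-Lipschitz. By the claim, its variance in a bin is at most $C4^{-p(E)}+4P(\text{misread}\mid E)$. Its estimate is unbiased, and (7) and (8) bound the variance of the estimate by

$$\sum_E\frac{P(E)^2}{l_E}\operatorname{Var}(g\mid E)\le\frac Cl\,(W^2+4^{-J})\le\frac{CJ^24^{-J}}l .$$

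By (1) and a volumetric bound in dimension $Ca^d$, the class $\mathcal G$ has a $2^{-a}$-net for the uniform norm on $Q$ with log-cardinality at most $Ca^{d+1}$, for every integer $a\ge1$. Apply Bernstein's maximal inequality to the net with $a=J$. Apply Hoeffding's maximal inequality to the increments between consecutive finer nets, using $\sum_i\omega_i^2\le3/l$. This gives

$$\frac{E\Delta_R}{R}\le C\left(\frac{J^{(d+3)/2}2^{-J}}{\sqrt l}+\frac{J^{d+1}}l+\sum_{a\ge J}\frac{2^{-a}a^{(d+1)/2}}{\sqrt l}\right)\le\frac{CJ^{d+1}2^{-J}}{\sqrt l},$$

where we used $l\ge2^{dJ}\ge4^J$. The choice of $J$ gives $J\le C\log(es)$ and $2^{-J}\le C\log^{2d+1}(es)/s$, and the result follows.

If no $J\ge1$ exists, then $s$ is bounded. Use the two classes as bins, with $l_E=\lceil lP(E)/2\rceil$. The same chaining, with Hoeffding's inequality throughout, gives $E\Delta_R\le CR/\sqrt l$. □

## 5. Concluding Remarks

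For the Gaussian kernel in fixed dimension and data of bounded density, we have determined how close the points of a bin can be made. One projection can locate most of the data arbitrarily well. However, the radius decreases only as the inverse of the number of centres, and slightly more slowly than the inverse of the number of bits kept. Up to logarithmic factors, these two quantities and $l^{1/d}$ also determine how much Algorithm 1 can improve on the Monte Carlo rate for the hinge loss.

These results concern uniform approximation of the loss, as does the theory in [1]. They do not rule out a good classifier from a sample that approximates the loss poorly.

Three questions remain open. The first is whether the logarithmic factor in Theorem 4 is needed. The second is whether that theorem holds with equal-count bins and equal weights. The third concerns $k$ concatenated projections with $2\le k<d$: with $m$ centres each and exact values, our bounds place the best resolution between orders $m^{-k}$ and $m^{-1}$.

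## References

1. Gonzalez-Lima, M.D.; Ludeña, C.C. Using Locality-Sensitive Hashing for SVM Classification of Large Data Sets. *Mathematics* **2022**, *10*, 1812.
2. Indyk, P.; Motwani, R. Approximate nearest neighbors: Towards removing the curse of dimensionality. In Proceedings of STOC, 1998; pp. 604–613.
3. Datar, M.; Immorlica, N.; Indyk, P.; Mirrokni, V. Locality-sensitive hashing scheme based on p-stable distributions. In Proceedings of SoCG, 2004; pp. 253–262.
4. Landweber, P.S.; Lazar, E.A.; Patel, N. On fiber diameters of continuous maps. *Am. Math. Mon.* **2016**, *123*, 392–397.
5. Lui, K.Y.C.; Ding, G.W.; Huang, R.; McCann, R.J. Dimensionality reduction has quantifiable imperfections: Two geometric bounds. In Proceedings of NeurIPS, 2018.
6. Wu, Y.; Verdú, S. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory* **2010**, *56*, 3721–3748.
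7. D'Acunto, D.; Kurdyka, K. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. Lond. Math. Soc.* **2006**, *38*, 951–965.
8. Faloutsos, C. Multiattribute hashing using Gray codes. In Proceedings of SIGMOD, 1986; pp. 227–238.
9. Chan, T.M.; Har-Peled, S.; Jones, M. On locality-sensitive orderings and their applications. *SIAM J. Comput.* **2020**, *49*, 583–600.
10. Schmidt-Hieber, J. The Kolmogorov–Arnold representation theorem revisited. *Neural Netw.* **2021**, *137*, 119–126.
11. Diakonikolas, I.; Gopalan, P.; Jaiswal, R.; Servedio, R.A.; Viola, E. Bounded independence fools halfspaces. *SIAM J. Comput.* **2010**, *39*, 3441–3462.
12. Mhaskar, H.N. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* **1996**, *8*, 164–177.
13. Neyman, J. On the two different aspects of the representative method. *J. R. Stat. Soc.* **1934**, *97*, 558–625.
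14. Haber, S. A modified Monte-Carlo quadrature. *Math. Comput.* **1966**, *20*, 361–368.
15. Li, Y.; Lin, H.; Woodruff, D.P. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *arXiv* **2022**, arXiv:2211.07132.
16. Dwivedi, R.; Mackey, L. Kernel thinning. *arXiv* **2021**, arXiv:2105.05842.
17. Alishahi, M.; Munteanu, A.; Omlor, S.; Phillips, J.M. Optimal dimension-free sampling for regularized classification. *arXiv* **2026**, arXiv:2605.23726.
18. Steinwart, I.; Hush, D.; Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* **2006**, *52*, 4635–4643.
19. Pólya, G.; Szegő, G. *Problems and Theorems in Analysis II*; Springer: Berlin, Germany, 1976.
20. Edelman, A.; Kostlan, E. How many zeros of a random polynomial are real? *Bull. Am. Math. Soc.* **1995**, *32*, 1–37.
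21. Karpinski, M.; Macintyre, A. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.* **1997**, *54*, 169–176.
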